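# Sharp Variation Estimates for the Gradient-Projection Algorithm up to the Critical Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the gradient-projection algorithm (GPA) for a solvable convex minimization problem in a Hilbert space, the gradient being $L$-Lipschitz on the whole space. The iterates are known to converge weakly when the stepsizes $\gamma_n$ stay away from $0$ and $2/L$. We allow $0<\gamma_n\le 2/L$ and estimate $W_N$, the largest total change of a norm-one linear functional over $N$ consecutive stretches of the iteration. Assume that $t_n:=L\sum_{i<n}\gamma_i\to\infty$ and that eventually $(2-L\gamma_n)t_n\ge\kappa>0$. If $\kappa>1$, then $W_N/\sqrt N$ tends to twice the limiting distance from the iterates to their weak limit. If $\kappa\le1$, then $W_N=O(N^{1-\kappa/2})$. Hence every continuous linear functional of the iterates has finite $q$-variation for $q>\max\{2,2/\kappa\}$. Examples show that the threshold $\kappa=1$ and these exponents cannot be improved.

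**Keywords** Gradient-projection algorithm · Weak convergence · Variation estimate · Self-contracted sequence · Critical stepsize · Averaged mapping

## 1 Introduction

The gradient-projection algorithm (GPA) minimizes a smooth convex function over a closed convex subset of a Hilbert space. Suppose that a minimizer exists, that the gradient is $L$-Lipschitz, and that the stepsizes eventually lie in a compact subinterval of $]0,2/L[$. Then the iterates $x_n$ converge weakly to a minimizer $x^*$. This result goes back to Levitin and Polyak [1], and Xu [2, Theorem 4.1] derived it from the theory of averaged mappings. It has been extended to composite objectives, variable metrics and weaker smoothness assumptions (see [3, 4]). Norm convergence can fail [2, 5], even for the Cesàro means [6].

Most quantitative descriptions of the iterates rely on compactness. For stepsizes at most $1/L$ the iterates are self-contracted in the sense of [7], so in $\mathbb R^d$ they have finite length [8–11]. The length bounds in these works grow at least exponentially with $d$, and a sequence that converges only weakly has infinite length. For Fejér-monotone sequences, rates of metastability and generalized fluctuation bounds were obtained under compactness assumptions in [12, 13].

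We strengthen the conclusion of Xu's theorem and enlarge its range of stepsizes, with no compactness assumption. Following the practice in martingale and ergodic theory [14, 15], we measure convergence by variation. Let $W_N$ be the supremum of $\sum_{k=1}^N|\langle x_{n_k}-x_{n_{k-1}},u\rangle|$ over $\|u\|\le1$ and $n_0\le\dots\le n_N$. Under exactly the hypotheses of Xu's theorem, we prove that
$$\lim_{N\to\infty}\frac{W_N}{\sqrt N}=2\lim_{n\to\infty}\|x_n-x^*\|.$$
Averagedness cannot explain this identity, since an orbit of a linear averaged mapping can have $W_N$ of order at least $N/\log N$.

Our main concern is the case where the stepsizes approach $2/L$, as they do in some schedules designed to improve worst-case constants [16]. Here we assume that the gradient is Lipschitz on the whole space and that $0<\gamma_n\le2/L$, $\sum\gamma_n=\infty$. The identity persists as long as $(2-L\gamma_n)L\sum_{i<n}\gamma_i$ eventually exceeds a number $\kappa>1$. For $0<\kappa\le1$ it can fail, and the worst-case order of $W_N$ is $N^{1-\kappa/2}$. The proof rests on a Fejér-type inequality, valid for all stepsizes in $]0,2/L]$, in which a feasible point $w$ is replaced by $w-\nabla f(w)/L$. To the best of our knowledge, the exact limit and the transition at $\kappa=1$ are new.

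Section 2 states the problem and recalls Xu's theorem. In Sect. 3, we estimate the variation of almost self-contracted sequences. The main results are proved in Sect. 4, and Sect. 5 shows that they are sharp. Section 6 contains our conclusions.

## 2 Preliminaries

Let $H$ be a real Hilbert space, $C\subset H$ nonempty, closed and convex, and $f:H\to\mathbb R$ convex and Fréchet differentiable. Consider the problem
$$\min_{x\in C}f(x).\tag{1}$$
We call (1) consistent iff its solution set $S$ is nonempty, and we then write $f^*$ for the optimal value. Starting from $x_0\in C$, the GPA generates
$$x_{n+1}=\mathrm{Proj}_C(x_n-\gamma_n\nabla f(x_n)),\quad n\ge0,\tag{2}$$
where $\gamma_n>0$. We will use the Lipschitz condition
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad x,y\in H,\tag{3}$$
where $L>0$. The result to be improved is the following.

**Theorem 2.1** ([2, Theorem 4.1]) *Let* (1) *be consistent, let $\nabla f$ be $L$-Lipschitz on $C$, and let*
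$$0<\liminf_{n\to\infty}\gamma_n\le\limsup_{n\to\infty}\gamma_n<2/L.\tag{4}$$
*Then the sequence* (2) *converges weakly to a point of $S$.*

We need some standard facts (see [17], in particular Theorem 18.15 there).

**Proposition 2.1**

(i) *For $z\in C$, we have $z=\mathrm{Proj}_Cx$ iff $\langle x-z,w-z\rangle\le0$ for all $w\in C$. The function $\frac12\mathrm{dist}(\cdot,C)^2$ is convex, and its gradient $I-\mathrm{Proj}_C$ is nonexpansive, as is $\mathrm{Proj}_C$.*

(ii) *A point $z\in C$ lies in $S$ iff $\langle\nabla f(z),w-z\rangle\ge0$ for all $w\in C$.*

(iii) *Under* (3), *for all $x,y\in H$,*
$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2,\tag{5}$$
*and, for $0<\gamma\le2/L$, the mapping $\mathrm{Proj}_C(I-\gamma\nabla f)$ is nonexpansive with fixed point set $S$. If $\nabla f$ is $L$-Lipschitz only on $C$, the second inequality in* (5) *still holds for $x,y\in C$.*

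(iv) (Opial's lemma) *If $S\ne\emptyset$, $\lim_n\|x_n-z\|$ exists for each $z\in S$, and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

Weak convergence is denoted by $\rightharpoonup$. We put
$$d_n:=x_{n+1}-x_n,\qquad \Delta_n:=\frac{f(x_n)-f^*}{L},\qquad t_n:=L\sum_{i<n}\gamma_i,\qquad \nu(k):=\min\{n:t_n\ge k\}.$$
Replacing $f$ by $f/L$ and $\gamma_n$ by $L\gamma_n$ changes neither the iterates nor these quantities. **In all proofs and examples we therefore take $L=1$.**

## 3 Weak Variation and Almost Self-Contracted Sequences

In this section, $\{x_n\}$ is any bounded sequence in $H$.

**Definition 3.1** For $N\ge1$, $m\ge0$ and $u\in H$, set
$$V_{N,m}(u):=\sup_{m\le n_0\le\dots\le n_N}\sum_{k=1}^N|\langle x_{n_k}-x_{n_{k-1}},u\rangle|,\qquad W_{N,m}:=\sup_{\|u\|\le1}V_{N,m}(u).$$
We omit $m$ when $m=0$. A real sequence $\{c_n\}$ has *finite $q$-variation* iff the sums $\sum_k|c_{n_k}-c_{n_{k-1}}|^q$ are bounded over all finite increasing lists of indices.

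Finite $q$-variation implies convergence. It also implies that there are only $O(\lambda^{-q})$ successive changes of size at least $\lambda$.

By duality,
$$W_{N,m}=\sup\Big\{\Big\|\sum_{k=1}^N\sigma_k(x_{n_k}-x_{n_{k-1}})\Big\|:\ \sigma_k=\pm1,\ m\le n_0\le\dots\le n_N\Big\}.\tag{6}$$
This quantity is finite and nondecreasing in $N$. The number $D_m:=W_{1,m}$ is the diameter of $\{x_n:n\ge m\}$.

**Proposition 3.1**

(i) *$W_N\le\sum_{n<m}\|x_{n+1}-x_n\|+W_{N,m}$.*

(ii) *If $x_n\rightharpoonup x^*$ and $\|x_n-x^*\|\to\rho$, then $W_{N,m}\ge\rho\sqrt{4N-2}$.*

(iii) *If $W_N=O(N^{1-1/p})$ for some $p\ge1$, then $\{\langle x_n,u\rangle\}$ has finite $q$-variation for all $q>p$ and $u\in H$.*

*Proof* (i) Split each increment at the index $m$.

(ii) With $\sigma_k=(-1)^k$, the vector in (6) equals $\sum_{k=0}^Nc_k(x_{n_k}-x^*)$, where $|c_0|=|c_N|=1$ and $|c_k|=2$ otherwise. Choose $n_0<\dots<n_N$ successively, each sufficiently large. The vectors $x_{n_k}-x^*$ then have norms arbitrarily close to $\rho$ and mutual inner products arbitrarily close to $0$. Since $\sum c_k^2=4N-2$, the claim follows.

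(iii) Let $W_N\le KN^{1-1/p}$ and $\|u\|\le1$. Given a list of indices, let $e_1\ge e_2\ge\cdots$ be the absolute increments of $\langle x_n,u\rangle$ along it, in decreasing order. The $k$ largest involve at most $2k$ indices, so $ke_k\le W_{2k}$. Hence $\sum e_k^q\le(2K)^q\sum_{k\ge1}k^{-q/p}$. □

**Definition 3.2** Let $\eta,E\ge0$. The tail $\{x_n\}_{n\ge m}$ is *$(\eta,E)$-self-contracted* iff there are numbers $\beta_n\in[0,E]$ and points $y_k\in H$ such that, for every $k\ge m$,
$$\|y_k-x_k\|\le\eta\quad\text{and}\quad n\mapsto\|x_n-y_k\|^2+\beta_n\ \text{ is nonincreasing for }m\le n\le k.$$

The case $\eta=E=0$ is the self-contractedness of [7].

**Lemma 3.1** *If $\{x_n\}_{n\ge m}$ is $(\eta,E)$-self-contracted, then*
$$W_{N,m}\le\sqrt{2N-1}\,D_m+\sqrt{2NE}+8N\eta,\quad N\ge1.$$

*Proof* Write $W=W_{N,m}$ and fix indices and signs as in (6). Put
$$p_k=x_{n_k},\quad \xi_k=y_{n_k}-p_k,\quad \delta_k=p_k-p_{k-1},\quad s_k=\sum_{i=1}^k\sigma_i\delta_i,\quad s_0=0.$$
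Set $F_k(i)=\|p_i-p_k-\xi_k\|^2+\beta_{n_i}$. By hypothesis, $A_{i,k}:=F_k(i-1)-F_k(i)\ge0$ for $1\le i\le k$. For $1\le i<k$, expanding the squares gives
$$A_{i,k}-A_{i,k-1}=2\langle\delta_i,\delta_k+\xi_k-\xi_{k-1}\rangle.$$
The left side has modulus at most $A_{i,k}+A_{i,k-1}$. Multiply by $\sigma_i$, sum over $i<k$, and use $\|s_{k-1}\|\le W$ to get
$$2|\langle s_{k-1},\delta_k\rangle|\le\sum_{i<k}(A_{i,k}+A_{i,k-1})+4\eta W.$$
Both sums telescope. Since $\|p_0-p_{k-1}\|\le W$, we have
$$\begin{aligned}\sum_{i<k}A_{i,k}&=F_k(0)-F_k(k-1)\le\|p_0-p_k\|^2-\|\delta_k\|^2+2\eta W+E,\\ \sum_{i<k}A_{i,k-1}&=F_{k-1}(0)-F_{k-1}(k-1)\le\|p_0-p_{k-1}\|^2+2\eta W+E.\end{aligned}$$
Consequently,
$$\|s_k\|^2-\|s_{k-1}\|^2\le\|p_0-p_k\|^2+\|p_0-p_{k-1}\|^2+2E+8\eta W.$$
Summing over $k=1,\dots,N$ and taking the supremum in (6), we obtain
$$W^2\le(2N-1)D_m^2+2NE+8N\eta W.$$
It remains to note that $W^2\le A+BW$, with $A,B\ge0$, implies $W\le\sqrt A+B$. □

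**Lemma 3.2** *Let $x_n\rightharpoonup x^*$ and $\|x_n-x^*\|\to\rho$. Assume that each tail $\{x_n\}_{n\ge m}$ is $(\eta_m,E_m)$-self-contracted, where $\eta_m,E_m\to0$. Then $D_m\to\sqrt2\rho$.*

*Proof* Let $m\le i\le k$. Expanding $\|x_i-y_k\|^2+\beta_i\le\|x_m-y_k\|^2+\beta_m$ about $x_k$ yields
$$\|x_i-x_k\|^2\le\|x_m-x_k\|^2+2\eta_mD_0+E_m.$$
For fixed $m$, weak convergence gives $\|x_m-x_k\|^2\to\|x_m-x^*\|^2+\rho^2$ as $k\to\infty$. Hence the nonincreasing sequence $\{D_l\}$ satisfies
$$\lim_{l\to\infty}D_l^2\le\|x_m-x^*\|^2+\rho^2+2\eta_mD_0+E_m.$$
Letting $m\to\infty$ gives $\lim_lD_l\le\sqrt2\rho$. The reverse inequality is Proposition 3.1(ii) with $N=1$. □

## 4 The Gradient-Projection Algorithm

Our first theorem covers every sequence of stepsizes in $]0,2/L]$ that guarantees convergence to a minimizer for all problems (see Example 5.1).

**Theorem 4.1** *Let* (1) *be consistent and let* (3) *hold. Assume that*
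$$0<\gamma_n\le\frac2L\quad(n\ge0),\qquad\sum_{n=0}^\infty\gamma_n(2-L\gamma_n)=\infty.\tag{7}$$
*Then the sequence* (2) *converges weakly to some $x^*\in S$, and $\rho:=\lim_n\|x_n-x^*\|$ exists. For every $N\ge1$,*
$$\lim_{m\to\infty}W_{N,m}=\rho\sqrt{4N-2}.\tag{8}$$
*Moreover, there are numbers $\varepsilon_N\to0$ such that*
$$\rho\sqrt{4N-2}\le W_N\le(\rho+\varepsilon_N)\sqrt{4N-2}+41\sum_{k=0}^{N-1}\sqrt{\Delta_{\nu(k)}}.\tag{9}$$

When $C=H$, weak convergence under (7) follows from the classical theorem on Mann's iteration [18]. The substance of Theorem 4.1 lies in (8) and (9). Estimating the last term in (9) leads to our main result.

**Theorem 4.2** *Let* (1) *be consistent and let* (3) *hold. Assume that $0<\gamma_n\le2/L$ for all $n$, that $\sum\gamma_n=\infty$, and that, for some $\kappa>0$,*
$$(2-L\gamma_n)\,t_n\ge\kappa\quad\text{for all large }n.\tag{10}$$
*Then the sequence* (2) *converges weakly to some $x^*\in S$, and the following hold.*

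(i) *If $\kappa>1$, then $\Delta_n=o(1/t_n)$ and*
$$\lim_{N\to\infty}\frac{W_N}{\sqrt N}=2\lim_{n\to\infty}\|x_n-x^*\|.\tag{11}$$

(ii) *If $\kappa\le1$, then $\Delta_n=O(t_n^{-\kappa})$ and $W_N=O(N^{1-\kappa/2})$.*

(iii) *For all $u\in H$ and $q>\max\{2,2/\kappa\}$, the sequence $\{\langle x_n,u\rangle\}$ has finite $q$-variation.*

The proofs require two lemmas. In both, (1) is consistent, (3) holds with $L=1$, and $0<\gamma_n\le2$. Define
$$\bar x_n:=\tfrac12(x_n+x_{n+1}),\qquad\mu_n:=\Delta_n+\tfrac12\langle\nabla f(x_n),d_n\rangle+\tfrac18\|d_n\|^2.$$
By (5), we have $0\le f(\bar x_n)-f^*\le\mu_n$.

**Lemma 4.1** *For every $n$,*
$$\|d_n\|^2\le8(\Delta_n-\mu_n),\qquad\Delta_n-\Delta_{n+1}\ge\frac{2-\gamma_n}{2\gamma_n}\|d_n\|^2,\tag{12}$$
$$\Delta_n-\Delta_{n+1}\ge\gamma_n(2-\gamma_n)(\Delta_n-\mu_n).\tag{13}$$
*If $w\in C$ and $\hat w:=w-\nabla f(w)$, then*
$$\|x_{n+1}-\hat w\|^2\le\|x_n-\hat w\|^2+2\gamma_n\big(f(w)-f^*-\mu_n\big).\tag{14}$$
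*In particular, $\{\Delta_n\}$ is nonincreasing and $\sum\gamma_n\mu_n<\infty$.*

*Proof* Write $\gamma=\gamma_n$, $g=\nabla f(x_n)$, $a=-\langle g,d_n\rangle$ and $b=\|d_n\|^2$. Proposition 2.1(i) gives $\langle d_n+\gamma g,w-x_{n+1}\rangle\ge0$ for $w\in C$. Taking $w=x_n$, we get $0\le b\le\gamma a$. For general $w\in C$, we get
$$\|x_{n+1}-w\|^2-\|x_n-w\|^2=2\langle d_n,x_{n+1}-w\rangle-b\le2\gamma\langle g,w-x_n\rangle+2\gamma a-b.\tag{15}$$
The definition of $\mu_n$ and the second inequality in (5) show that
$$\Delta_n-\mu_n=\frac a2-\frac b8,\qquad\Delta_n-\Delta_{n+1}\ge a-\frac b2.\tag{16}$$
Since $a\ge b/\gamma\ge b/2$, this proves (12).

The expression $a-b/2-\gamma(2-\gamma)(a/2-b/8)$ is affine in $b$. It equals $a(1-\gamma(2-\gamma)/2)\ge0$ at $b=0$, and $a(2-\gamma)^3/8\ge0$ at $b=\gamma a$. This proves (13).

Next put $e=\nabla f(w)-g$. By (5) and Young's inequality,
$$2\gamma\langle g,w-x_n\rangle\le2\gamma(f(w)-f(x_n))-\gamma\|e\|^2,$$
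$$2\langle\nabla f(w),d_n\rangle=-2a+2\langle e,d_n\rangle\le-2a+\gamma\|e\|^2+b/\gamma.$$
Replacing $w$ by $\hat w$ on the left of (15) adds $2\langle\nabla f(w),d_n\rangle$ to it. The terms in $\|e\|^2$ cancel, and we obtain
$$\begin{aligned}\|x_{n+1}-\hat w\|^2-\|x_n-\hat w\|^2&\le2\gamma(f(w)-f(x_n))+2(\gamma-1)a-(1-1/\gamma)b\\&=2\gamma(f(w)-f^*-\mu_n)-(2-\gamma)\Big(a-\frac{2-\gamma}{4\gamma}\,b\Big).\end{aligned}$$
The last bracket is nonnegative because $b\le\gamma a$. This proves (14). Summing (14) with $w\in S$ gives $\sum\gamma_n\mu_n<\infty$. □

The numbers $\mu_n$ need not decrease. We get around this by comparing each iterate with the midpoint at which $\mu_n$ has been smallest so far.

**Lemma 4.2** *For every $m$, the tail $\{x_n\}_{n\ge m}$ is $(3\sqrt{2\Delta_m},\,2\Delta_m)$-self-contracted. Consequently,*
$$W_{N,m}\le\sqrt{2N-1}\,D_m+36N\sqrt{\Delta_m}.\tag{17}$$

*Proof* The iterates are bounded by Proposition 2.1(iii). Fix $z\in S$ and put $v=\nabla f(z)$. By Proposition 2.1(ii) and (5), for $x\in C$,
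$$0\le\langle v,x-z\rangle\le f(x)-f^*,\qquad\|\nabla f(x)-v\|^2\le2(f(x)-f^*).\tag{18}$$
Thus $\beta_n:=2\langle v,x_n-z\rangle$ lies in $[0,2\Delta_m]$ for $n\ge m$.

Given $k\ge m$, let $j$ minimize $\mu_j$ over $m\le j\le k$, and put $w=\bar x_j$. Then $f(w)-f^*\le\mu_n$ for $m\le n\le k$. By (14),
$$n\mapsto\|x_n-\hat w\|^2\quad\text{is nonincreasing for }m\le n\le k.\tag{19}$$
Set $y_k=\hat w+v$. The functions $\|x_n-y_k\|^2+\beta_n$ and $\|x_n-\hat w\|^2$ of $n$ differ by a constant, so the required monotonicity holds.

It remains to estimate $\|y_k-x_k\|$. Comparing $n=j$ with $n=k$ in (19), we get
$$\begin{aligned}\|x_k-w\|^2+2\langle\nabla f(w),x_k-w\rangle&\le\tfrac14\|d_j\|^2+2\langle\nabla f(w),x_j-w\rangle\\&\le4(f(x_j)-f(w)).\end{aligned}$$
Here we used convexity and $\|d_j\|^2\le8(\Delta_j-\mu_j)\le8(f(x_j)-f(w))$. On the other hand, $(w+x_k)/2\in C$, so (5) gives
$$f^*\le f(w)+\tfrac12\langle\nabla f(w),x_k-w\rangle+\tfrac18\|x_k-w\|^2.$$
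Eliminating the inner product between these inequalities yields $\|x_k-w\|^2\le8\Delta_j\le8\Delta_m$. Since $f(w)-f^*\le\mu_j\le\Delta_m$, (18) now gives
$$\|y_k-x_k\|\le\|w-x_k\|+\|\nabla f(w)-v\|\le3\sqrt{2\Delta_m}.$$
Finally, (17) follows from Lemma 3.1, because $2+24\sqrt2<36$. □

*Proof of Theorem 4.1* (1°) *Weak convergence.* Summing (13), we get
$$\sum\gamma_n(2-\gamma_n)\Delta_n\le\Delta_0+2\sum\gamma_n\mu_n<\infty.$$
As $\{\Delta_n\}$ is nonincreasing, (7) forces $\Delta_n\to0$. Since $C$ is weakly closed and $f$ is weakly lower semicontinuous, all weak cluster points of $\{x_n\}$ lie in $S$. By Proposition 2.1(iii), $\|x_n-z\|$ is nonincreasing for each $z\in S$. Hence $x_n\rightharpoonup x^*\in S$ by Opial's lemma, and $\rho$ exists.

(2°) *The tails.* Lemmas 4.2 and 3.2 give $D_m\to\sqrt2\rho$. Now (8) follows from (17) and Proposition 3.1(ii). The latter also gives the lower bound in (9).

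(3°) *The initial segment.* Condition (7) implies $t_n\to\infty$, so $\nu(k)$ is well defined and tends to infinity. Suppose that
$$I_k:=\{n:k\le t_n<k+1\}=\{n:\nu(k)\le n<\nu(k+1)\}$$
is nonempty. For its last element $n$, (12) gives $\|d_n\|\le\sqrt{8\Delta_{\nu(k)}}$. The stepsizes of its other elements have sum less than $1$. For those elements, (12) gives $\|d_n\|^2\le2\gamma_n(\Delta_n-\Delta_{n+1})$, so by the Cauchy–Schwarz inequality their total contribution is at most $\sqrt{2\Delta_{\nu(k)}}$. Thus
$$\sum_{n\in I_k}\|d_n\|\le5\sqrt{\Delta_{\nu(k)}}.$$
Apply Proposition 3.1(i) and (17) with $m=\nu(N)$. Since $N\sqrt{\Delta_{\nu(N)}}\le\sum_{k<N}\sqrt{\Delta_{\nu(k)}}$, we obtain
$$W_N\le\sqrt{2N-1}\,D_{\nu(N)}+41\sum_{k<N}\sqrt{\Delta_{\nu(k)}}.$$
This is (9) with $\varepsilon_N=D_{\nu(N)}/\sqrt2-\rho$. □

*Proof of Theorem 4.2* Since $\gamma_n/t_n\ge\log(t_{n+1}/t_n)$ for $n\ge1$, we have $\sum_{n\ge1}\gamma_n/t_n=\infty$. Hence (10) implies (7), and Theorem 4.1 applies.

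Let $\alpha=\min\{\kappa,1\}$, and let $n$ be so large that (10) holds and $t_n\ge1$. As $\Delta_n\ge\mu_n$, (13) gives
$$\Delta_{n+1}\le\Delta_n-\frac{\kappa\gamma_n}{t_n}(\Delta_n-\mu_n).$$
By concavity, $t_{n+1}^\alpha\le t_n^\alpha+\alpha\gamma_nt_n^{\alpha-1}$. Therefore,
$$\begin{aligned}t_{n+1}^\alpha\Delta_{n+1}&\le t_n^\alpha\Delta_{n+1}+\alpha\gamma_nt_n^{\alpha-1}\Delta_n\\&\le t_n^\alpha\Delta_n-(\kappa-\alpha)\gamma_nt_n^{\alpha-1}\Delta_n+\kappa\gamma_n\mu_n.\end{aligned}\tag{20}$$
Since $\sum\gamma_n\mu_n<\infty$, the sequence $\{t_n^\alpha\Delta_n\}$ has a finite limit.

If $\kappa\le1$, this gives $\Delta_n=O(t_n^{-\kappa})$ and $\Delta_{\nu(k)}=O(k^{-\kappa})$. Then (ii) follows from (9).

If $\kappa>1$, (20) also gives $\sum(\gamma_n/t_n)\,t_n\Delta_n<\infty$, so the limit of $t_n\Delta_n$ is $0$. Thus $\Delta_{\nu(k)}=o(1/k)$, the sum in (9) is $o(\sqrt N)$, and (i) follows.

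Assertion (iii) follows from (i), (ii) and Proposition 3.1(iii). □

Theorem 2.1 requires the Lipschitz condition only on $C$. For stepsizes satisfying (4), that is also enough for (11).

**Theorem 4.3** *Under the hypotheses of Theorem* 2.1, *the identity* (11) *holds, and $\{\langle x_n,u\rangle\}$ has finite $q$-variation for all $u\in H$ and $q>2$. In particular, $\{x_n\}$ converges in norm iff $W_N=o(\sqrt N)$.*

*Proof* Discarding finitely many iterates changes $W_N$ by a bounded amount. So we may assume that all $\gamma_n$ lie in a compact subinterval of $]0,2[$. The proofs of (12), (15) and (16) use the Lipschitz condition only on $C$. By (12), $\{f(x_n)\}$ is nonincreasing and $\beta_n:=\sum_{i\ge n}\|d_i\|^2$ is finite and tends to $0$. By (15), convexity and (16),
$$\|x_{n+1}-w\|^2+\beta_{n+1}\le\|x_n-w\|^2+\beta_n-2\gamma_n(f(x_{n+1})-f(w)),\quad w\in C.$$
Taking $w\in S$ shows that $\lim_n\|x_n-w\|$ exists and that $\Delta_n\to0$. As before, $x_n\rightharpoonup x^*\in S$ and $\rho=\lim_n\|x_n-x^*\|$ exists.

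Taking $w=x_k$ shows that $\{x_n\}_{n\ge m}$ is $(0,\beta_m)$-self-contracted. By Proposition 3.1(i) and Lemma 3.1,
$$\limsup_{N\to\infty}W_N/\sqrt N\le\sqrt2\,D_m+\sqrt{2\beta_m}.$$
The right side tends to $2\rho$ by Lemma 3.2. Proposition 3.1(ii) and (iii) complete the proof. □

**Remark 4.1** Inequality (14) is informative even when $\gamma_n\equiv2/L$, in which case the iterates may diverge. Assume that (1) is consistent, that (3) holds, and that $0<\inf\gamma_n\le\sup\gamma_n\le2/L$. Then the midpoints $\bar x_n$ converge weakly to a minimizer. Indeed, $\mu_n\to0$, so their weak cluster points lie in $S$. If $z,z'$ are two such points, then $\|x_n-z\|^2-\|x_n-z'\|^2$ converges. Hence $\langle\bar x_n,z-z'\rangle$ converges, which forces $z=z'$.

## 5 Sharpness

We begin with the conditions on the stepsizes.

**Example 5.1** *The series in* (7) *must diverge.* Let $0<\gamma_n\le2$ and $\sum\gamma_n(2-\gamma_n)<\infty$. Since $(1-\gamma_n)^2=1-\gamma_n(2-\gamma_n)$, there is an $m$ with $\prod_{n\ge m}|1-\gamma_n|>0$. Take $H=C=\mathbb R$ and $f'(x)=\max\{-1,\min\{1,x\}\}$, so that $S=\{0\}$. Each mapping $I-\gamma_nf'$ is onto, so $x_0$ can be chosen to give $x_m=1$. Then $|x_n|=\prod_{m\le i<n}|1-\gamma_i|$ does not tend to $0$.

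**Example 5.2** *Theorem* 4.2 *is sharp for each $\kappa\in\,]0,1]$.* Take $H=C=\mathbb R$, $f(x)=x^2/2$ and $x_0=1$. Let $\gamma_0=2$ and $\gamma_n=2-\kappa/t_n$ for $n\ge1$, so that (10) holds with equality. Then $\gamma_n\ge3/2$, whence $t_n=2n-O(\log n)$ and
$$\gamma_n-1=1-\frac\kappa{2n}+O\Big(\frac{\log n}{n^2}\Big).$$
Therefore $(-1)^nx_n\sim cn^{-\kappa/2}$ for some $c>0$. It follows that $\Delta_n$ has exact order $t_n^{-\kappa}$, and that $W_N\ge\sum_{n<N}|d_n|\ge c'N^{1-\kappa/2}$ for some $c'>0$. Also $\sum|d_n|^{2/\kappa}=\infty$, so the $(2/\kappa)$-variation is infinite. Since $x_n\to0$, the identity (11) fails, even for $\kappa=1$.

**Example 5.3** *Averagedness does not suffice.* Regard the square-summable complex sequences $(z_j)_{j\ge2}$ as a real Hilbert space. With $\varphi_j=\pi2^{-j}$, let $T$ multiply $z_j$ by
$$\tfrac12(1+e^{2i\varphi_j})=e^{i\varphi_j}\cos\varphi_j.$$
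Then $T$ is the average of the identity and a linear isometry. The orbit $x_n=T^nx_0$ of $x_0=(1/j)_{j\ge2}$ tends to $0$ in norm. For $N=2^j$ and $0\le k\le N$, the $j$th coordinate of $x_{kN}$ is $(-1)^k(\cos\varphi_j)^{kN}/j$. Since $(\cos\varphi_j)^{N^2}\to e^{-\pi^2/2}$, we get $W_N\ge cN/\log N$ for these $N$, with $c>0$.

We next show that a single fixed functional can attain the constant in (11), and that $q=2$ must be excluded whatever the stepsizes are.

**Theorem 5.1** *Let $0<\gamma_n\le2/L$ and $\sum\gamma_n=\infty$. On $H=C=l^2$ there are a convex function $f$ satisfying* (3) *with $S=\{0\}$, an initial point $x_0$, and a unit vector $u$ such that the sequence* (2) *satisfies*
$$x_n\rightharpoonup0,\qquad\rho:=\lim_{n\to\infty}\|x_n\|>0,\qquad\limsup_{N\to\infty}\frac{V_N(u)}{\sqrt N}=2\rho,$$
*and $\{\langle x_n,u\rangle\}$ has infinite $2$-variation.*

The construction uses two known ideas. One is to turn through successive planes with little loss of norm, as in the examples of Baillon [19] and Hundal [5]. The other is to build a convex function from nested convex sets, as in [7, 20]. The two lemmas below supply the versions that we need.

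**Lemma 5.1** *Let $0<\gamma_n\le2$ and $\sum\gamma_n=\infty$. Let $\{p_s\}_{s\ge0}$ be a bounded sequence such that*
$$\sup_{j>s}\langle p_{s-1}-p_s,p_j-p_s\rangle<0\quad\text{for every }s\ge1.\tag{21}$$
*Put $C_s=\overline{\mathrm{conv}}\{p_j:j\ge s\}$. Then there are a convex function $f$ with $\frac12$-Lipschitz gradient and set of minimizers $\bigcap_sC_s$, and indices $n_1<n_2<\cdots$, such that the iterates $x_0=p_0$, $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$ satisfy $\|x_{n_s}-p_s\|\le2^{-s}$.*

*Proof* By (21), boundedness and Proposition 2.1(i), there are numbers $\delta_s>0$ such that
$$\mathrm{Proj}_{C_s}\big(p_s+\tau(p_{s-1}-p_s+\xi)\big)=p_s\quad\text{for }\tau\ge0,\ \|\xi\|\le\delta_s.\tag{22}$$
We choose weights $0<w_s\le2^{-s-1}$ and indices $n_s$ inductively. Let $x^s_n$ denote the iterates, started at $p_0$, for
$$f_s:=\frac12\sum_{i=1}^sw_i\,\mathrm{dist}(\cdot,C_i)^2.$$
We will ensure that $x_n^s\to p_s$ as $n\to\infty$. This holds for $s=0$, with $f_0=0$ and $n_0=0$.

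Suppose that it holds for $s-1$. Choose $T\ge n_{s-1}$ with $\|x_T^{s-1}-p_{s-1}\|<\delta_s$. By continuity, we may take $w_s$ so small that
$$\|x^s_T-p_{s-1}\|\le\delta_s,\qquad\|x_n^s-x_n^{s-1}\|\le2^{-s-1}\quad(n\le T).\tag{23}$$
For $n\ge T$, put $\tau_n=\prod_{T\le i<n}(1-\gamma_iw_s)$ and $y_n=p_s+\tau_n(p_{s-1}-p_s)$. We claim that $\|x_n^s-y_n\|\le\tau_n\delta_s$.

This is true for $n=T$. If it is true for $n$, then (22) gives $\mathrm{Proj}_{C_s}x_n^s=p_s$. Hence $x^s_{n+1}=G_n(x_n^s)$, where
$$G_n(x):=\Big(1-\gamma_n\sum_{i\le s}w_i\Big)x+\gamma_n\sum_{i<s}w_i\,\mathrm{Proj}_{C_i}x+\gamma_nw_sp_s.$$
Also $y_{n+1}=G_n(y_n)$, because $y_n\in C_i$ for $i<s$. All the coefficients in $G_n$ are nonnegative, so $G_n$ is $(1-\gamma_nw_s)$-Lipschitz. This proves the claim. Since $\tau_n\to0$, we get $x_n^s\to p_s$. Choose $n_s>T$ with $\|x^s_{n_s}-p_s\|\le2^{-s-1}$.

The functions $f_s$ and their gradients converge uniformly on bounded sets. The limit $f$ is convex and has a $\frac12$-Lipschitz gradient. Its set of minimizers is $\bigcap_sC_s$, which is nonempty by weak compactness. For each fixed $n$, we have $x_n^s\to x_n$ as $s\to\infty$. Thus (23) gives
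$$\|x_{n_s}-p_s\|\le2^{-s-1}+\sum_{i>s}2^{-i-1}=2^{-s}.\qquad\square$$

**Lemma 5.2** *In $l^2$ there are a sequence $\{p_s\}$ satisfying* (21), *a unit vector $u$, a number $r\ge\frac12$, and integers $2\le M_1<M_2<\cdots$ such that:*

(i) *$p_s\rightharpoonup0$ and $\|p_s\|\to r$;*

(ii) *some subsequence of $\{p_s\}$ splits into consecutive groups of sizes $M_1,M_2,\dots$, and on the $j$th group $\langle p_s,u\rangle$ alternates in sign and has modulus at least $r/\sqrt{M_j}$.*

*Proof* (1°) *A quarter turn.* Identify $\mathbb R^2$ with $\mathbb C$. For an integer $K\ge2$, put
$$\varphi=\frac\pi{2K},\qquad\zeta=\zeta_K=e^{i\varphi}\cos^2\varphi,\qquad\theta_K=\cos^{2K}\varphi.$$
Then $\zeta^K=i\theta_K$, and $\theta_K\to1$ as $K\to\infty$. For $1\le l\le K$, define the affine function $\psi_l(z)=\langle\zeta^{l-1}-\zeta^l,z-\zeta^l\rangle$. We have
$$\psi_l(0)=-|\zeta|^{2l-2}(\cos^3\varphi-\cos^4\varphi)<0,$$
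$$\psi_l(\zeta^{l'})=-|\zeta^{l-1}-\zeta^l|^2\sum_{h=1}^{l'-l}\mathrm{Re}\,\zeta^h<0\quad(l<l'\le K).$$
Hence $\psi_l(\alpha\zeta^K)<0$ for $0\le\alpha<1$. Moreover, there is an $\omega_K>0$ such that every $\psi_l$ is negative on the closed disc $|z|\le\omega_K$.

(2°) *The directions.* Put $M_1=2$. Given $M_j$, choose first $K_j\ge2$ and then $M_{j+1}>M_j$ so that
$$\theta_{K_j}^{M_j+2}\ge2^{-2^{-j}},\qquad4/\sqrt{M_{j+1}}\le\omega_{K_j}.\tag{24}$$
Take a unit vector $u$ and mutually orthogonal subspaces $Y_j\subset u^\perp$ with $\dim Y_j=M_j+1$. In $\mathbb Ru\oplus Y_j$, choose an orthonormal basis $a^j_0,\dots,a^j_{M_j+1}$, called the $j$th block, such that
$$u=M_j^{-1/2}\sum_{l=1}^{M_j}(-1)^la_l^j.$$
Concatenate the blocks into one sequence $a_0,a_1,\dots$. Vectors $a,a'$ from different blocks satisfy $\langle a,a'\rangle=\langle a,u\rangle\langle a',u\rangle$, and the first and last vectors of each block are orthogonal to $u$. So, if $a_k$ lies in the $j$th block or a later one, then
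$$\langle a_k,a_{k+1}\rangle=\langle a_k,a_{k+2}\rangle=0,\qquad|\langle a_k,a_{k'}\rangle|\le M_{j+1}^{-1/2}\quad(k'>k).\tag{25}$$
Also $a_k\rightharpoonup0$, since $\langle a_k,u\rangle\to0$ and the $Y_j$ are mutually orthogonal.

(3°) *The points.* Put $r_0=1$ and $p_0=a_0$. For $k\ge0$, let $j$ be the block of $a_k$, and write $K=K_j$ and $\zeta=\zeta_K$. Define the real-linear isometry $U_k(\alpha+i\beta)=\alpha a_k+\beta a_{k+1}$. Stage $k$ of the sequence $\{p_s\}$ consists of the points
$$r_kU_k\zeta^l,\quad l=1,\dots,K.$$
Its last point is $r_{k+1}a_{k+1}$, where $r_{k+1}:=\theta_Kr_k$. By (24), $r_k$ decreases to some $r\ge\frac12$. Assertion (i) follows. For (ii), use the points $r_ka_k$ for which $a_k$ is neither first nor last in its block.

(4°) *Verification of* (21). Let $p_s=r_kU_k\zeta^l$ belong to stage $k$. Then $p_{s-1}=r_kU_k\zeta^{l-1}$, and for any $y$,
$$\langle p_{s-1}-p_s,y-p_s\rangle=r_k^2\psi_l(z),\qquad z:=\big(\langle y,a_k\rangle+i\langle y,a_{k+1}\rangle\big)/r_k.$$
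Let $y$ be a later point of the sequence. There are three cases.

- If $y$ is in stage $k$, then $z=\zeta^{l'}$ with $l<l'\le K$.
- If $y$ is in stage $k+1$, then (25) gives $z=\alpha\zeta^K$ with $0\le\alpha<1$.
- If $y$ is in a later stage, then (25) bounds both inner products by $\sqrt{2/M_{j+1}}$. Hence $|z|\le4/\sqrt{M_{j+1}}\le\omega_K$.

The first two cases involve finitely many points, and the third a compact disc. By (1°), the supremum of $\psi_l(z)$ is negative. □

*Proof of Theorem 5.1* Apply Lemma 5.1 to the sequence of Lemma 5.2. Since $p_s\rightharpoonup0$, every $C_s$ contains $0$. If $y\ne0$, then $\langle p_s,y\rangle\le\|y\|^2/2$ for all large $s$, so $y\notin C_s$ for large $s$. Thus $S=\{0\}$.

With the Lipschitz constant $\frac12$, condition (10) holds for every $\kappa$. Theorem 4.2 therefore gives $x_n\rightharpoonup0$ and $W_N/\sqrt N\to2\rho$. Since $\|x_{n_s}-p_s\|\le2^{-s}$, we have $\rho=r$. Using the $j$th group in Lemma 5.2(ii), we get
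$$V_{M_j-1}(u)\ge\frac{2r(M_j-1)}{\sqrt{M_j}}-2.$$
Hence $\limsup_NV_N(u)/\sqrt N=2\rho$.

Finally, each group contributes at least $4r^2(M_j-1)/M_j\ge2r^2$ to the sum of the squared increments of $\langle p_s,u\rangle$. The errors $x_{n_s}-p_s$ are square summable, so the $2$-variation of $\{\langle x_n,u\rangle\}$ is infinite. □

## 6 Conclusions

Under the hypotheses of Xu's theorem, the weak convergence of the GPA obeys the exact asymptotic law (11). Every continuous linear functional of the iterates has finite $q$-variation for $q>2$, and this can fail for $q=2$.

For a globally Lipschitz gradient, the estimate (9) holds for every sequence of stepsizes in $]0,2/L]$ that guarantees convergence. Within the family of conditions (10), the law (11) is guaranteed precisely when $\kappa>1$, and the critical variation exponent is $\max\{2,2/\kappa\}$. For $\kappa\le1$, sharpness refers to the class of stepsizes satisfying (10); we have not determined the worst-case order for each individual sequence. The relaxed algorithms of [2] are not treated here.
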